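\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,microtype}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Thresholds for Reading Replica Symmetry Breaking\\ from One Induced Matrix at Vanishing Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian tensor of order $p\geq3$, contracted along a Gibbs sample of its own maximum-average subtensor problem, defines a random matrix. We determine when one such matrix reveals the Parisi parameter, for subtensors of side $N^\gamma$, $0<\gamma<1$, at fixed reduced temperature in the glass phase. For $\gamma<(p-1)^2/(p^2+1)$, the joint law of all its eigenvalues is asymptotically independent of temperature in total variation, so no spectral statistic can recover the overlap distribution. Above this exponent, the largest eigenvalue alone recovers it, through an explicit ratio of Gamma functions. For consistent estimation from the matrix entries the threshold is lower, at $\gamma=(p-1)^2/(p+1)^2$.
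\end{abstract}
\maketitle

A random matrix can hide a parameter in two different senses. Its limiting eigenvalue density may fail to depend on the parameter, or every function of its eigenvalues may fail to do so. Spiked ensembles show the distance between the two: a rank-one deformation never changes the bulk, but it can produce an outlier \cite{BBP}. To exclude all spectral statistics one has to compare joint eigenvalue laws. Such comparisons are available for spiked ensembles with invariant noise \cite{OMH,MRZ} and, under a low-degree hypothesis, for matrices to which invariant noise has been added \cite{ChenLi}.

The distinction matters for the optimization-induced ensembles of P\'erez Castillo \cite{PC}. There a Gaussian tensor defines a Gibbs measure on subsets of density $m$ and is then contracted along a sampled subset. Reference \cite{PC} finds that the bulk of one induced matrix is a semicircle in every phase, whereas the difference of two induced matrices records the overlap distribution, and it concludes that a two-replica observable is the appropriate one. It leaves open what isolated eigenvalues might show. How far, then, can the blindness of one matrix be strengthened? Can it extend from the bulk to the entire spectrum, and where must it stop?

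We answer both questions at the low-density end of the same maximum-average subtensor problem ($p$-MAS), with $k=\lfloor N^\gamma\rfloor$ selected indices. Replica theory predicts a frozen one-step broken phase as $m\to0$ \cite{Erba1,Erba2}, similar to that of the random energy model \cite{Derrida}. Rigorous work on these problems has concentrated on the optimum. For fixed $k$, Bhamidi, Dey, and Nobel showed that the best submatrix is asymptotically Gaussian once its mean is removed \cite{BDN}. Optimal values and overlap gaps for larger sizes are studied in Refs. \cite{CG,HK}. For spherical spin glasses, Dembo and Subag describe the disorder seen from a Gibbs sample by a conditioning that transfers exponentially unlikely events \cite{DS}. None of these results controls the spectrum of a growing induced matrix in total variation.

We find two thresholds for each $p\geq3$. For $p=3$ they are $\gamma=1/4$ and $\gamma=2/5$. Below $2/5$, the whole spectrum, outlier included, has asymptotically the same law throughout the glass phase, although the overlap distribution changes with temperature. Above $2/5$, the outlier determines that distribution. Between the two exponents, the entries of the matrix determine it and the eigenvalues do not.

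The mechanism is that of a Fermi gas. Each index feels a field from the selected set, and the indices whose field exceeds a Fermi level tend to be selected. In the glass phase the energy is pinned, so temperature is recorded mainly by the indices close to that level. Call their number $D$. They can be seen among the row sums of the matrix when $D\gg1$. The eigenvalues feel the centered row sums essentially through the sum of their squares, whose noise is of order $\sqrt k$, and so they need $D\gg\sqrt k$.

To make this precise, let $J_A$ be independent standard Gaussians indexed by the $p$-subsets of $[N]$. Put $m=k/N$, $K=\binom kp$, $L=\log\binom Nk$, and $a=\sqrt{2L}$. The normalized energy and the Gibbs weight of a $k$-subset $S$ are
\begin{equation}
X(S)=J\cdot e_S=\frac1{\sqrt K}\sum_{A\subset S}J_A\,,\qquad
G(S)=\frac{e^{baX(S)}}{\sum_Te^{baX(T)}}\,,
\end{equation}
where $e_S$ is a unit vector. This is the measure of Ref. \cite{PC} at $\beta=ba\sqrt{N^{p-1}/(p!K)}$. Up to a deterministic factor, the active block of the induced matrix is the $k\times k$ matrix with zero diagonal and entries
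\begin{equation}
M_{il}(S)=\binom{k-2}{p-2}^{-1/2}\sum_{\{i,l\}\subset A\subset S}J_A\,,\qquad i\neq l\in S\,.
\end{equation}
We pad it with zeros when forming differences. Let $M_*$ be this matrix at a deterministic set $S$, with the Gaussian tensor conditioned on $X(S)=a$, and let $\lambda_*=\EE\lambda_{\max}(M_*)$. Neither depends on $b$.

The field scale $\mu$, the Fermi level $h_F$, and the number $D$ are given by
\begin{equation}
\mu^2=\frac{pa^2}{k}\,,\qquad h_F=\frac{\mu^2}2+\log\frac1m\,,\qquad
D=\frac{Ne^{-h_F^2/2\mu^2}}{\sqrt{2\pi}\,\mu}=\frac{ke^{-(\mu^2-h_F)^2/2\mu^2}}{\sqrt{2\pi}\,\mu}\,.
\end{equation}
Since $\mu^2=2p\log(1/m)+O(1)$, we have $1-h_F/\mu^2\to\alpha\equiv(p-1)/2p$ and $D=k\,m^{(p-1)^2/4p}N^{o(1)}$. On the scale of powers of $N$, $D$ therefore crosses $1$ and $\sqrt k$ at
\begin{equation}
\gamma_1=\frac{(p-1)^2}{(p+1)^2}\qquad\text{and}\qquad\gamma_2=\frac{(p-1)^2}{p^2+1}\,,
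\end{equation}
respectively. The fields, and their positions relative to the Fermi level, are
\begin{equation}
h_i(S)=\frac a{\sqrt K}\sum_{A\ni i,\ A\setminus\{i\}\subset S}J_A\,,\qquad
t_i(S)=h_i(S)-h_F+\mu^2\Big(1-\frac{X(S)}a\Big)\one_{i\in S}\,.
\end{equation}
We omit the argument when it is $S$. For $i\in S$, $t_i$ is an affine function of the centered $i$th row sum of $M(S)$, with coefficients independent of $b$.

\medskip
\noindent\textbf{Theorem.} \textit{Fix $p\geq3$, $\gamma\in(0,1)$, and $b>1$, and put $x=1/b$. Let $S,T$ be independent Gibbs samples in the same disorder. All laws include the average over $J$, and $N\to\infty$.}

\textit{(a) The law of $|S\cap T|/k$ tends to $x\delta_0+(1-x)\delta_1$. The law of $k^{-2}\Tr[M(S)-M(T)]^2$ tends to $x\delta_2+(1-x)\delta_0$.}

\textit{(b) If $\gamma<\gamma_2$, there is $c>0$ such that, for large $N$, the ordered lists of all $k$ eigenvalues satisfy}
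\begin{equation}
d_{\rm TV}\big(\operatorname{spec}M(S),\operatorname{spec}M_*\big)\leq N^{-c}\,.
\label{eq:blind}
\end{equation}

\textit{(c) If $\gamma>\gamma_2$, then in probability}
\begin{equation}
\frac{k}{\alpha D}\Big(1-\frac{\lambda_{\max}(M(S))}{\lambda_*}\Big)\longrightarrow
\Psi(x)=\frac{\Gamma(1-\alpha x)\,\Gamma(1-(1-\alpha)x)}{\Gamma(1-x)}\,.
\label{eq:outlier}
\end{equation}

\textit{(d) If $\gamma>\gamma_1$, then for every smooth compactly supported $g$, in probability,}
\begin{equation}
\frac1D\sum_{i\in S}g(t_i)\longrightarrow\int g(t)\,e^{\alpha t}\big(1+e^{-t/x}\big)^{x-1}dt\,.
\label{eq:profile}
\end{equation}

\textit{(e) If $\gamma<\gamma_1$ and $b'>b$, the laws of $(J,S)$ at $b$ and $b'$ are at total variation distance at most $x+o(1)$.}
\medskip

Part (a) identifies $x$ as the Parisi parameter. Because $\Gamma'/\Gamma$ is increasing, $\Psi$ decreases strictly from $1$ to $0$ on $(0,1)$, so Eq. \eqref{eq:outlier} can be inverted for $x$. So can Eq. \eqref{eq:profile}, whose density is strictly increasing in $x$ at each $t<0$. Part (e) rules out a consistent estimator below $\gamma_1$, even from the whole tensor and one sample.

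We begin the proof with the standard facts that it uses. Call a law \emph{regular} if it has a log-concave density with respect to a standard Gaussian. A regular law satisfies the Poincar\'e inequality $\Var f\leq\EE|\nabla f|^2$ and the concentration bound $\PP(|f-\EE f|>t)\leq2e^{-t^2/2}$ for $1$-Lipschitz $f$. It also satisfies the logarithmic Sobolev inequality: entropy relative to it is at most half the relative Fisher information \cite{BL,BGL}. Finally, Harg\'e's inequality states that for convex $f$, $\EE f(J-\EE J)$ is at most the standard Gaussian mean of $f$ \cite{Harge}.

Since $\log G(S)$ is concave in $J$, the law of $J$ given one or two Gibbs samples is regular. Moreover $S$ is uniform, and the conditional laws for different $S$ differ only by relabeling. This use of log-concavity and permutation symmetry appears in the work of Boursier and Mourrat \cite{BM}, who adapt it from an earlier quantitative proof of the Parisi formula. Gaussian integration by parts gives, for a vector $n$ depending only on $S$,
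\begin{equation}
\EE\big[(J\cdot n)f-\partial_nf\,\big|\,S\big]=ba\,\EE\big[f\;n\cdot(e_S-e_T)\,\big|\,S\big]\,.
\label{eq:ibp}
\end{equation}
The same calculation shows that $|\EE J_A|\leq2ba/\sqrt K$ given one or two samples.

Constants $c,C>0$ may depend on $p,\gamma,b$ and change between occurrences. We fix $\epsilon>0$ sufficiently small in terms of $p$ and $\gamma$. ``With overwhelming probability'' (w.o.p.) means with failure probability below any prescribed power of $1/N$, after adjusting constants. Our variables have polynomially bounded moments, so we omit such failures from expectations. Note that $\mu\asymp\sqrt{\log N}$.

For two sets $S,T$ write $j=|S\cap T|$, $s=j/k$, $d=k-j$, and $\tau_i=\one_{i\in T}$. For $n=0,1,2$ let $r_n=\binom{j-n}{p-n}/\binom{k-n}{p-n}$, with $r_n=0$ if $j<p$. Then $r_n\leq s^{p-n}$, $r_n=1-O(d/k)$, and $e_S\cdot e_T=r_0$. Put $d_0=kN^{-\epsilon}$. The pair is \emph{near} if $d\leq2d_0$ and \emph{far} otherwise.

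For fixed $S$ and Gaussian $J$, we have $t_i=\bar t_i+\sigma_iJ\cdot n_i$, where the $n_i$ are unit vectors orthogonal to $e_S$ and $\sigma_i=\mu(1+O(1/k))$. The mean $\bar t_i$ is $\mu^2-h_F$ on $S$ and $-h_F$ outside $S$. The covariance of $(t_i)_{i\in S}$ is $\mu^2\frac{k-p}{k-1}P$, where $P$ projects onto $\one^\perp$, and the remaining fields are independent of these and of each other. The Gaussian intensities of the points $t_i$, inside and outside $S$, are thus
\begin{equation}
(1+o(1))\,D\,e^{(\alpha+o(1))t-t^2/2\sigma_i^2}\qquad\text{and}\qquad(1+o(1))\,D\,e^{(\alpha-1+o(1))t-t^2/2\sigma_i^2}\,,
\label{eq:intensity}
\end{equation}
with $o(1)$ independent of $t$. Consequently the convex function
\begin{equation}
F=\sum_{i\in S}\log(1+e^{1-t_i})+\sum_{i\notin S}\log(1+e^{t_i})
\end{equation}
has Gaussian mean $O(D)$. Counting common $p$-subsets also gives
\begin{equation}
a\,n_i\cdot e_T=\frac{\mu^2}{\sigma_i}\,r_1(\tau_i-s)\quad(i\in S)\,,\qquad
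0\leq a\,n_i\cdot e_T\leq C\mu s^{p-1}\tau_i\quad(i\notin S)\,.
\label{eq:cov}
\end{equation}
When $S$ is a Gibbs sample, symmetry and Eqs. \eqref{eq:ibp} and \eqref{eq:cov} show that $\EE[t_i\mid S]=\bar t_i+O(\mu^2m)$. Harg\'e's inequality, followed by the Poincar\'e inequality with $|\nabla F|^2\leq C\mu^2F$, yields
\begin{equation}
\EE F\leq CD\,,\qquad\EE F^2\leq C(D^2+\mu^2D)\,.
\label{eq:F}
\end{equation}

The next lemma shows that exchanges of indices between near sets hardly interact.

\medskip
\noindent\textbf{Lemma 1.} \textit{Fix $S$. Suppose that $J$ has a regular law, that $|\EE J_A|\leq Ca/\sqrt K$ for all $A$, and that $|X(S)/a-1|\leq N^{-c}$ w.o.p. Then w.o.p., simultaneously for all $T$ near $S$,}
\begin{equation}
a[X(T)-X(S)]=\sum_{i\in T\setminus S}t_i-\sum_{i\in S\setminus T}t_i+O(dN^{-c})\,.
\label{eq:swap}
\end{equation}
\textit{For each fixed $T$ near $S$, also $\max_i|h_i(T)-h_i(S)|\leq N^{-c}$ w.o.p.}

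\textit{Proof.} Write Eq. \eqref{eq:swap} with $h_i$ in place of $t_i$. The remainder is linear in $J$, with coefficients $O(a/\sqrt K)$. They vanish unless $A\subset S\cup T$ contains at least two points of $S\triangle T$, and there are $O(Kd^2/k^2)$ such $A$. The remainder therefore has mean $O(\mu^2d^2/k)$ and Lipschitz constant $O(\mu d/\sqrt k)$. A union bound over the at most $N^{2d}$ sets at each distance $d$ bounds it by $C\mu^2d\sqrt{d/k}$. Replacing $h_i$ by $t_i$ costs $d\mu^2|X(S)/a-1|$. Similarly, $h_i(T)-h_i(S)$ involves $O(Kd/k^2)$ sets, so its mean and squared Lipschitz constant are $O(\mu^2d/k)$. \hfill$\square$
\medskip

We use this to show that the energy is pinned at $a$. The argument is a truncated second moment, improved by concentration in the manner of Frieze \cite{Frieze,HK}. Let $\pi_j$ be the probability that two uniform $k$-sets share $j$ points. We need the bound
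\begin{equation}
u_j\equiv\pi_j\exp\Big(\frac{a^2r_0}{1+r_0}\Big)\leq e^{-\min(j,d)}\qquad\text{if }s\geq N^\epsilon m\text{ and }d\geq d_0\,.
\label{eq:count}
\end{equation}
To check it, note that $2r_0/(1+r_0)\leq\sqrt{r_0}\leq s^{3/2}$ and $k\log(1/m)\leq L\leq k\log(e/m)$. For $s\leq1/2$, the bound $\pi_j\leq(em/s)^j$ gives $u_j\leq(e^2m^{1-\sqrt s}/s)^j$. The base is at most $e^2N^{-\epsilon/2}$ when $\sqrt s\leq\epsilon/2$, and is $O(m^{1/4})$ otherwise. For $s\geq1/2$, use $\pi_j\leq e^{-L}[(ek/d)^2/m]^d$ and $1-s^{3/2}\geq\frac54(1-s)$. They give $u_j\leq[(ek/d)^2m^{1/4}]^d$, and the base again tends to zero.

\medskip
\noindent\textbf{Lemma 2.} \textit{A Gibbs sample satisfies $\EE|X(S)-a|\leq C(1+D/a)$, and $|X(S)-a|\leq C(\mu+D/a)$ w.o.p. If $\gamma<\gamma_2$, then $|X(S)-a|\leq N^{-c}$ with probability at least $1-N^{-c}$.}

\textit{Proof.} Take $\Theta\in[1,N^\epsilon]$, $\Delta=2\Theta D+4\log^2N$, and $a'=a-\Delta/a$. Let $\mathcal N$ count the sets with $X\geq a'$. Since $\Delta=o(a^2)$, we have $\EE\mathcal N\geq e^{0.9\Delta}$. Fix $S$, and let $\hat\PP$ be the Gaussian law conditioned on $X(S)\geq a'$. It is regular, the $t_i$ keep their Gaussian law, and $X(S)\leq a'+(\log^2N)/a$ w.o.p. Split $\mathcal N$ according to whether the counted set is near $S$. By Lemma 1 and Markov's inequality for $F$,
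\begin{equation}
\mathcal N_\near\leq e^{\log^2N}\sum_{T\ \near}e^{a[X(T)-X(S)]}\leq e^{\log^2N+F}\leq\frac{\EE\mathcal N}N
\end{equation}
on an event $\mathcal E$ with $\hat\PP(\mathcal E)\geq1-C/\Theta$.

For two standard Gaussians of correlation $r_0$, the derivative in $r_0$ of the probability that both exceed $a'$ is their joint density at $(a',a')$. That probability is therefore at most $1+Ca^2r_0e^{a^2r_0/(1+r_0)}$ times its value at $r_0=0$. Put $j_0=N^\epsilon(1+km)$ and $\eta=a^2(j_0/k)^p$. We use $a^2r_0\leq\eta$ for $j\leq j_0$ and Eq. \eqref{eq:count} for the other far overlaps, and obtain $\hat\EE\mathcal N_\far\leq(e^{C\eta}+1/N)\,\EE\mathcal N$. Symmetry and the Cauchy--Schwarz inequality now give
\begin{equation}
\PP(\max X\geq a')=\EE\mathcal N\;\hat\EE\frac1{\mathcal N}\geq\frac{\EE\mathcal N\;\hat\PP(\mathcal E)^2}{\hat\EE[\mathcal N\one_{\mathcal E}]}\geq\frac{(1-C/\Theta)_+^2}{e^{C\eta}+2/N}\,.
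\label{eq:max}
\end{equation}
Since $p/2>(p-1)^2/4p$, we have $a\sqrt\eta\leq N^{p\epsilon}(k^{1-p/2}+km^{p/2})\leq1+D$.

First let $\Theta$ be a large constant. The maximum is $1$-Lipschitz in $J$, so Eq. \eqref{eq:max} and concentration imply $\EE\max X\geq a'-C(1+\sqrt\eta)\geq a-C(1+D/a)$. The convex function $\phi(b)=\EE\log\sum_Se^{baX(S)}$ satisfies $\phi(1)\leq a^2$ and $\phi(b)\geq ba\,\EE\max X$. Hence
\begin{equation}
a\geq\EE\max X\geq\EE X(S)=\frac{\phi'(b)}a\geq\frac{\phi(b)-\phi(1)}{a(b-1)}\geq a-C(1+D/a)\,.
\end{equation}
Concentration given $S$ proves the first two claims.

If $\gamma<\gamma_2$, take $\Theta=N^\epsilon$. Then $\eta$ and $\Delta/a$ are at most $N^{-c}$, so the partition function exceeds $e^{ba^2-b\Delta}$ with probability $1-N^{-c}$. The sets with $X<a-\Delta'/a$ contribute at most $e^{ba^2-(b-1)\Delta'}$ to its mean. Choosing $\Delta'=2b\Delta/(b-1)$ bounds the lower tail of $X(S)$. For the upper tail, $\PP(\max X>a+\Delta/a)\leq e^{-\Delta}$. \hfill$\square$
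\medskip

The geometry of two samples follows. Put $\ell'=C(a\mu+D)$ and $\ell=N^\epsilon(\sqrt k+D+km)$, so that $\ell'\ll\ell\leq d_0$. By Lemma 2, both samples have $X\geq a-\ell'/a$ w.o.p. The expected number of such pairs of sets with overlap $j$ is at most $e^{2\ell'}u_j$. Equation \eqref{eq:count} then shows that w.o.p.
\begin{equation}
\text{either}\quad d<d_0\,,\qquad\text{or}\quad j<\ell\ \text{ and hence }\ ks^{p-1}\leq N^{p\epsilon}+DN^{-c}\,.
\label{eq:gap}
\end{equation}
The last bound uses $p\geq3$, $D\leq kN^{-c}$, and $km^{p-1}\leq DN^{-c}$. Equation \eqref{eq:ibp} gives $\EE X(S)=ba(1-\EE r_0)$. Thus $\EE r_0\to1-x$, and $\PP(\near)\to1-x$.

For deterministic $S,T$, the norm $\|M(S)-M(T)\|_\HS$ is $C$-Lipschitz in $J$ (see Eq. \eqref{eq:coordinates} below) and has mean square $2k(k-1)(1-r_0)$. By a union bound it equals $k\sqrt{2(1-r_0)}+O(a)$ w.o.p. for all $e^{2L}$ pairs at once. Since $a=o(k)$, part (a) is proved.

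Near samples are in fact much closer than $d_0$. From Eq. \eqref{eq:swap} and the inequality $t\geq\frac12(1+|t|)-\frac32(1-t)_+$, near pairs satisfy w.o.p.
\begin{equation}
a[X(S)-X(T)]\geq\frac14\sum_{i\in S\setminus T}(1+|t_i|)-2F\,.
\end{equation}
The left side, multiplied by $\one_\near$ or by $d\,\one_\near$, has mean zero because $S$ and $T$ are exchangeable. Equation \eqref{eq:F} and the Cauchy--Schwarz inequality therefore give
\begin{equation}
\EE\Big[\one_\near\sum_{i\in S\setminus T}(1+|t_i|)\Big]\leq CD+\frac1N\,,\qquad
\EE[d^2\one_\near]\leq C(D^2+\mu^2D)+\frac1N\,.
\label{eq:radius}
\end{equation}
If $\gamma<\gamma_1$, then $D\to0$, so $\EE\sum_SG(S)^2=\PP(S=T)\to1-x$. The weight of the optimal set is at least $\sum_SG(S)^2$, and it increases with $b$. The laws of $(J,S)$ at $b$ and $b'$ thus have common mass at least $1-x-o(1)$. This proves part (e).

We now take $\gamma>\gamma_1$ and compute the profile at the Fermi level. Define four measures on the line by integrating a test function $g$ to
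\begin{equation}
\frac1D\EE\sum_{i\in S}g(t_i)\,,\quad\frac1D\EE\sum_{i\notin S}g(t_i)\,,\quad
\frac1D\EE\,\one_\near\!\sum_{i\in S\setminus T}g(t_i)\,,\quad\frac1D\EE\,\one_\near\!\sum_{i\in S\cap T}g(t_i)\,.
\end{equation}
For smooth compactly supported $g$ we have $\sum_i|g(t_i)|\leq C_gF$. The measures are therefore locally bounded, and we let $\nu,\tilde\nu,\nu_0,\nu_1$ be their vague limits along a subsequence. By the Poincar\'e inequality, the first two sums have variance $O(\mu^2D)=o(D^2)$. In particular they decouple from $\one_\near$, so $\nu_0+\nu_1=(1-x)\nu$. Three further relations determine the limits.

The first is a differential equation. Apply Eq. \eqref{eq:ibp} with $n=n_i$ and $f=g(t_i)$, sum over $i\in S$, and divide by $\mu D$. On the support of $g$ we have $J\cdot n_i=-\mu(\alpha+o(1))$. By Eq. \eqref{eq:gap}, $r_1(\tau_i-s)=-(1-\tau_i)\one_\near+o(1)$ w.o.p. The limit is $\nu(g')+\alpha\nu(g)=-b\nu_0(g)$. In the sense of distributions,
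\begin{equation}
\nu'=\alpha\nu+b\nu_0\,.
\label{eq:ode}
\end{equation}

The second supplies boundary conditions. For each $z\neq0$, Stein's equation $f'(y)-yf(y)=\one_{y\leq z}-\Phi(z)$, with $\Phi$ the normal distribution function, has a Lipschitz solution with $|f|\leq1/|z|$ \cite{CGS}. Insert $f(J\cdot n_i)$ in Eq. \eqref{eq:ibp}, with $z=(t-\bar t_i)/\sigma_i$. For fixed $t$ and large $N$ we have $|z|\geq\alpha\mu/2$. Equations \eqref{eq:cov}, \eqref{eq:gap}, and \eqref{eq:radius} give $\sum_i\EE|a\,n_i\cdot e_T|\leq C\mu\,\EE[s^{p-1}d]\leq C\mu D$. The expected number of fields below $t$, inside or outside $S$, thus differs from its Gaussian value by at most $CD$. By Eq. \eqref{eq:intensity}, every bounded interval $I$ satisfies
\begin{equation}
\Big|\nu(I)-\int_Ie^{\alpha t}dt\Big|\leq C\,,\qquad\Big|\tilde\nu(I)-\int_Ie^{(\alpha-1)t}dt\Big|\leq C\,,
\label{eq:boundary}
\end{equation}
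with $C$ independent of $I$. In particular $\nu$ and $\tilde\nu$ are nonzero.

The third is detailed balance. For $i\in S\setminus T$ and $l\in T$, put $T'=(T\cup\{i\})\setminus\{l\}$. This is a bijection onto the triples $(T',i,l)$ with $i\in S\cap T'$ and $l\notin T'$. Condition on the sampled pair $(S,T)$. By Eq. \eqref{eq:gap}, w.o.p. no single exchange alters whether the pair is near. If it is near, Lemmas 1 and 2 give w.o.p., for all such $i,l$,
\begin{equation}
G(T)e^{bt_i(S)}=(1+o(1))\,G(T')e^{bt_l(T')}\,,\qquad t_l(T')=t_l(T)+o(1)\,.
\end{equation}
The same statements hold when $(S,T')$ is the sampled pair, since w.o.p. every single exchange changes $X$ by $o(1)$. The terms for which they fail therefore have negligible weight on both sides of the bijection. For two test functions $g,\tilde g$, using $\EE F^2=O(D^2)$ to bound the errors, we obtain
\begin{equation}
\begin{split}
&\EE\,\one_\near\sum_{i\in S\setminus T}e^{bt_i(S)}g(t_i(S))\sum_{l\in T}\tilde g(t_l(T))\\
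&\qquad=\EE\,\one_\near\sum_{i\in S\cap T}g(t_i(S))\sum_{l\notin T}e^{bt_l(T)}\tilde g(t_l(T))+o(D^2)\,.
\end{split}
\end{equation}
The sums over $l$ have variance $o(D^2)$, so $(e^{bt}\nu_0)\otimes\nu=\nu_1\otimes(e^{bt}\tilde\nu)$. Hence there is one constant $z_0>0$ with $\nu_1=z_0e^{bt}\nu_0$ and $\nu=z_0e^{bt}\tilde\nu$.

It follows that $\nu_0=(1-x)\nu/(1+z_0e^{bt})$. Equation \eqref{eq:ode} then gives $\nu$ the density $c_0e^{\alpha t}(1+e^{-bt}/z_0)^{x-1}$. The first bound in Eq. \eqref{eq:boundary}, as $t\to+\infty$, forces $c_0=1$. As $t\to-\infty$, the density of $\tilde\nu$ is asymptotic to $z_0^{-x}e^{(\alpha-1)t}$, so the second bound forces $z_0=1$. The limit is independent of the subsequence, and the variance bound completes part (d). The first estimate in Eq. \eqref{eq:radius} prevents the mass of the third measure from escaping to infinity. Substituting $y=e^{-bt}$, we also get
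\begin{equation}
\frac bD\,\EE[d\,\one_\near]\longrightarrow b\,\nu_0(\mathbb R)=(1-x)\int_0^\infty y^{-\alpha x}(1+y)^{x-2}dy=\Psi(x)\,.
\label{eq:psi}
\end{equation}

To pass from fields to eigenvalues, let $u=\one/\sqrt k$, $\theta=u^{\mathsf T}Mu$, and $v=PMu$. Let $\mathcal W$ be the space of symmetric matrices with zero diagonal and zero row sums, with inner product $\frac12\Tr(WW')$, and let $\Pi$ be the orthogonal projection onto it. A symmetric matrix with zero diagonal decomposes as $M=\bar M(\theta,v)+W$, where $W=\Pi M$ and
\begin{equation}
\bar M(\theta,v)=\zeta\one^{\mathsf T}+\one\zeta^{\mathsf T}-2\diag\zeta\,,\qquad\zeta=\frac{\theta\,\one}{2(k-1)}+\frac{\sqrt k\,v}{k-2}\,.
\label{eq:decomposition}
\end{equation}
For Gaussian $J$, two entries of $M(S)$ have covariance $1$, $\frac{p-2}{k-2}$, or $\frac{(p-2)(p-3)}{(k-2)(k-3)}$ when they share two, one, or no indices. The decomposition diagonalizes this covariance:
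\begin{equation}
\theta=\sqrt{p(p-1)(1-1/k)}\,X(S)\,,\qquad v=\sqrt{(p-1)(1-p/k)}\,y\,,\qquad W=\kappa\tilde W\,.
\label{eq:coordinates}
\end{equation}
Here $\kappa=1+O(1/k)$, and $X(S)$, $y\in\one^\perp$, and $\tilde W\in\mathcal W$ are independent standard Gaussians. We regard them as orthonormal coordinates of $J$ and write $Z=(y,\tilde W)$. For $i\in S$ we have $t_i=\mu^2-h_F+\mu\sqrt{(k-p)/(k-1)}\,y_i$. The value $X(S)=a$ corresponds to $\theta_*=\mu\sqrt{(p-1)(k-1)}$. If $M[e]$ denotes the matrix on $S$ built from a tensor $e$ in place of $J$, then
\begin{equation}
a\,M[e_T]_{il}=\frac{\theta_*r_2}{k-1}\,\tau_i\tau_l\qquad(i\neq l)\,.
\label{eq:MeT}
\end{equation}

We prove part (c) by interpolation. Let $\gamma>\gamma_2$, and let $\Lambda(Z)$ be the largest eigenvalue of $\bar M(\theta_*,v)+W$. The shift to be computed is of order $\theta_*D/k\asymp\mu D/\sqrt k\to\infty$. By the Poincar\'e inequality $\Var\Lambda=O(1)$, and by Lemma 2 $\EE|\lambda_{\max}(M(S))-\Lambda|\leq C(1+D/a)$. Both errors are negligible, so it suffices to find $\EE\Lambda(Z)$. Put $Z_q=qZ+\sqrt{1-q^2}\,Z'$, with $Z'$ an independent standard Gaussian. Differentiate in $q$ and integrate by parts in $Z'$ and in $Z$, the latter by Eq. \eqref{eq:ibp}. The second derivatives cancel, leaving
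\begin{equation}
\EE\Lambda(Z)-\lambda_*=-ba\int_0^1\EE\big[\psi^{\mathsf T}M[e_T-r_0e_S]\,\psi\big]\,dq\,,
\label{eq:interpolation}
\end{equation}
where $\psi$ is the top unit eigenvector at $Z_q$. The calculation is justified by first smoothing the Lipschitz function $\Lambda$.

We need $\psi$ entry by entry. Given $S$, the law of $Z_q$ is permutation invariant, hence centered, and it has Gaussian concentration because $(J,Z')$ is regular. By a net argument, $Z_q$ lies w.o.p. in the convex set $\mathcal K$ on which $\|M-\theta_*uu^{\mathsf T}\|\leq C\sqrt k$. There $\Lambda=\theta_*(1+O(1/\mu))$. With $B=PMP$, the eigenvalue equation shows that $\psi$ is proportional to $\one+w$, where
\begin{equation}
w=\sqrt k\,(\Lambda-B)^{-1}v=\frac{\sqrt k}\Lambda(v+w')\,,\qquad w'=B(\Lambda-B)^{-1}v\,.
\end{equation}
On $\mathcal K$ we have $\|B\|+|v|\leq C\sqrt k$ and $\|(\Lambda-B)^{-1}\|\leq C/(\mu\sqrt k)$, so $w'$ is $C/\mu$-Lipschitz. Extend it by composing with the projection onto $\mathcal K$. The extension commutes with permutations and its entries sum to zero, so each entry has mean zero. Concentration gives $\|w'\|_\infty\leq C$ and $\|v\|_\infty\leq C\mu$ w.o.p. Writing $y_q$ for the first component of $Z_q$, we conclude that
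\begin{equation}
w_i=y_{q,i}/\mu+O(1/\mu)\,,\qquad\|w\|_\infty\leq C\,,\qquad|w|^2=o(k)\,.
\end{equation}

By Eq. \eqref{eq:MeT} and $\sum_iw_i=0$,
\begin{equation}
a\,\psi^{\mathsf T}M[e_T-r_0e_S]\psi=\frac{\theta_*r_2}{(k-1)(k+|w|^2)}\Big[2(j-1)\Sigma+\Sigma^2-\sum_{i\in S\cap T}w_i^2+\frac{j(j-1)}{k(k-1)}|w|^2\Big]\,,
\end{equation}
where $\Sigma=\sum_{S\cap T}w_i=-\sum_{S\setminus T}w_i$. For far pairs this is $O(\theta_*s^p)$, whose mean is $o(\theta_*D/k)$ by Eq. \eqref{eq:gap}. For near pairs it equals
\begin{equation}
\frac{\theta_*}k\Big[-\frac2\mu\sum_{i\in S\setminus T}y_{q,i}+o(d)\Big]\,.
\end{equation}
The contribution of $Z'$ has mean zero, and $y_i/\mu=-\alpha+o(1)+O(|t_i|/\mu^2)$. Equations \eqref{eq:radius} and \eqref{eq:psi} therefore turn Eq. \eqref{eq:interpolation} into
\begin{equation}
\EE\Lambda(Z)-\lambda_*=-\frac{\theta_*D}k\Big[\int_0^12q\,\alpha\Psi(x)\,dq+o(1)\Big]\,.
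\end{equation}
Since $\lambda_*/\theta_*\to1$, this proves part (c).

It remains to prove the lower bound (b). For $\gamma>\gamma_1$ the direction of $v$ carries the temperature, by part (d), so we must show that the eigenvalues forget this direction. For an orthogonally invariant ensemble this would be immediate. The zero diagonal breaks the invariance, and we deal with it by a second rotation that repairs the diagonal.

\medskip
\noindent\textbf{Lemma 3.} \textit{Let $W$ have the Gaussian law of Eq. \eqref{eq:coordinates}, and let $|\theta|,|\theta'|\leq C\mu\sqrt k$.}

\textit{(i) Let $v,v'\in\one^\perp$ be deterministic, with $|v|=|v'|\asymp\sqrt k$, entries $O(\mu)$, and mutual angle $\varphi\leq1$. The spectra of $\bar M(\theta,v)+W$ and $\bar M(\theta,v')+W$ are at total variation distance at most $\mu^C\varphi+1/N$.}

\textit{(ii) Let $v$ also have its Gaussian law, independently of $W$. The spectra of $\bar M(\theta,v)+W$ and $\bar M(\theta',v)+W$ are at total variation distance at most $\mu^C|\theta-\theta'|+1/N$.}

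\textit{Proof.} Write $\lesssim$ for bounds up to a power of $\mu$. Join the two matrices by a path $M=M_q$, $0\leq q\leq1$, which rotates $v$ in case (i) and moves $\theta$ in case (ii), at constant speed. Let $\mathcal D$ be the differential in the Gaussian variable, which is $\tilde W$ or $(y,\tilde W)$. Put $\omega=v/|v|$. Call $M$ \emph{tame} if
\begin{equation}
\|M\|\lesssim\sqrt k\,,\quad|v|\geq c\sqrt k\,,\quad\|Mu\|_\infty+\|M\omega\|_\infty\lesssim1\,,\quad\|[\diag\xi,M]\|_\HS\geq c\sqrt k\,|\xi|\ \text{ for }\xi\perp\one\,.
\end{equation}
The whole path is tame w.o.p. The first three conditions are Gaussian tail bounds; in case (i), $\omega$ is a combination of its two end values with bounded coefficients. For the fourth, write $\tilde W=\Pi H$, where $H$ has independent standard Gaussian entries above the diagonal. Then $M_{il}=H_{il}+o(1)$ uniformly in $i\neq l$ and $q$. So $\sum_{i,l}(\xi_i-\xi_l)^2M_{il}^2$ dominates a constant times the Laplacian form of the dense Erd\H{o}s--R\'enyi graph $\{|H_{il}|\geq1\}$. That Laplacian is within $O(\mu\sqrt k)$ in operator norm of its mean, which is a positive constant times $kP$.

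Let $\mathcal G$ be the set of values of the Gaussian variable for which the path is tame. The four conditions persist, with other constants, within distance two of $\mathcal G$. We use the cutoff $\chi=(1-\operatorname{dist}(\cdot,\mathcal G))_+$.

For tame $M$, put $Q=I-uu^{\mathsf T}-\omega\omega^{\mathsf T}$ and $\Omega_\xi=Q[\diag\xi,M]Q$, an antisymmetric matrix. Let $\mathcal L\xi$ be the diagonal of $[\Omega_\xi,M]$. Then $\xi'\cdot\mathcal L\xi=\Tr(\Omega_{\xi'}^{\mathsf T}\Omega_\xi)$ and $\mathcal L\one=0$. For $e\in\{u,\omega\}$ we have $\|e\|_\infty\lesssim k^{-1/2}$, and so
\begin{equation}
|[\diag\xi,M]e|\leq|\xi|\big(\|Me\|_\infty+\|M\|\,\|e\|_\infty\big)\lesssim|\xi|\,.
\end{equation}
The projections $Q$ thus change the commutator by $\lesssim|\xi|$ in Hilbert--Schmidt norm, and $\mathcal L\geq ck$ on $\one^\perp$. For a vector $z\perp\one$ depending smoothly on the Gaussian variable, define $R(z)=[\Omega_\xi,M]$ with $\xi=\mathcal L^{-1}z$. This matrix has diagonal $z$ and annihilates $u$. We claim that
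\begin{equation}
\|R(z)\|_\HS\lesssim|z|\,,\qquad\|\mathcal DR(z)\|_\HS\lesssim|z|+\|\mathcal Dz\|_\HS\,.
\label{eq:repair}
\end{equation}
The first bound holds because $\xi\mapsto[\Omega_\xi,M]$ has norm at most $4\|M\|^2\lesssim k$. For the second, first hold $\xi$ fixed. Differentiating a factor $M$ gives a map $E\mapsto B_1EB_2$, of Hilbert--Schmidt norm $\|B_1\|_\HS\|B_2\|_\HS\leq|\xi|\sqrt k\,\|M\|\lesssim|z|$. Differentiating a factor $Q$ gives at most $|\xi|\,\|M\|^2\|\mathcal DQ\|_\HS\lesssim|z|$, since $\mathcal DQ$ has rank at most $k$ and operator norm $O(k^{-1/2})$. Differentiating $\mathcal L\xi=z$ then gives $k\|\mathcal D\xi\|_\HS\lesssim|z|+\|\mathcal Dz\|_\HS$, which proves Eq. \eqref{eq:repair}.

Given an antisymmetric $\Omega$, let $z$ be the diagonal of $[\Omega,M]$, which sums to zero, and set
\begin{equation}
V=\partial_qM-[\Omega,M]+R(z)\,.
\end{equation}
Then $V$ has zero diagonal, and $\partial_qM-V=[\Omega-\Omega_\xi,M]$ is an isospectral direction. Suppose that $V$ lies in the space in which the Gaussian part of $M$ varies. Let $f$ be a smooth compactly supported function of $\Tr M,\dots,\Tr M^k$, with $|f|\leq1$. Integration by parts gives
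\begin{equation}
|\partial_q\EE[\chi f]|=|\EE[\chi\,\partial_Vf]|\leq\EE|\delta(\chi V)|\,.
\label{eq:speed}
\end{equation}
Here $\delta$ is the Gaussian divergence, the adjoint of the gradient. In standard coordinates it obeys $\EE\,\delta(U)^2\leq\EE|U|^2+\EE\|\mathcal DU\|_\HS^2$ \cite{Nualart}. Functions $f$ of this kind determine the total variation distance between spectra, and $\chi=1$ w.o.p. It remains to choose $\Omega$ and bound Eq. \eqref{eq:speed}.

In case (i), let $\Omega$ generate the rotation in the plane of $v$ and $v'$. Then $\Omega u=0$ and $\|\Omega\|_\HS=\sqrt2\varphi$. Since $(\partial_qM)u=\Omega v=[\Omega,M]u$, we have $V\in\mathcal W$. Applying $\Pi$ and using Eq. \eqref{eq:decomposition},
\begin{equation}
V=-\Pi[\Omega,W]+2\Pi[\Omega,\diag\zeta]+\Pi R(z)\,.
\end{equation}
The first term is an antisymmetric linear field on $\mathcal W$, so its Gaussian divergence vanishes. It contributes only through $\nabla\chi$, which is zero w.o.p. The second term is constant, of norm $\lesssim\varphi$. For the third, $z_i=2(\Omega\zeta)_i+2(\Omega W)_{ii}$ is affine in $W$, with $|\Omega\zeta|\lesssim\varphi$ and $\|\mathcal Dz\|_\HS\lesssim\varphi$. Hence $\EE|z|^2\lesssim\varphi^2$, and Eq. \eqref{eq:repair} proves (i).

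In case (ii), put $\vartheta=\theta'-\theta$ and $\Omega=\vartheta(uv^{\mathsf T}-vu^{\mathsf T})/2|v|^2$. Then $u^{\mathsf T}[\Omega,M]u=\vartheta$, so $u^{\mathsf T}Vu=0$ and $V$ changes only $(v,W)$. We have $\|\Omega\|_\HS\lesssim|\vartheta|/\sqrt k$, and $\mathcal D\Omega$ has rank at most $k$ and operator norm $\lesssim|\vartheta|/k$. Therefore $\|[\Omega,M]\|_\HS\lesssim|\vartheta|$ and
\begin{equation}
\|\mathcal D[\Omega,M]\|_\HS\lesssim\sqrt k\,\|\Omega\|_\HS+\|M\|\,\|\mathcal D\Omega\|_\HS\lesssim|\vartheta|\,.
\end{equation}
The same bounds hold for its diagonal $z$, and $\partial_qM$ is constant, of norm $O(|\vartheta|)$. Equation \eqref{eq:repair} proves (ii). \hfill$\square$
\medskip

Now let $\gamma<\gamma_2$ and return to the Gibbs sample. Since $D\leq\sqrt k\,N^{-c}$, Eqs. \eqref{eq:gap} and \eqref{eq:radius} give
\begin{equation}
\EE\big[s^{2p-4}\min(j,d)^2\big]\leq kN^{-c}\,.
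\label{eq:small}
\end{equation}
Given $S$, the logarithm of the density of $J$ with respect to the Gaussian has gradient $ba\,\EE[e_S-e_T\mid J,S]$. The scores of its marginals are conditional means of components of this vector, which bounds their Fisher information by Jensen's inequality. By Eqs. \eqref{eq:cov} and \eqref{eq:MeT}, the components of $ae_T$ along $y$ and $\tilde W$ satisfy
\begin{equation}
(ae_T)_y=\mu\sqrt{\tfrac{k-1}{k-p}}\,r_1P\tau\,,\qquad|(ae_T)_{\tilde W}|\leq\frac{C\mu}{\sqrt k}\,s^{p-2}\min(j,d)\,,
\label{eq:scores}
\end{equation}
where $\tau$ is restricted to $S$. The second bound uses $\Pi(\tau\tau^{\mathsf T})=\Pi((\one-\tau)(\one-\tau)^{\mathsf T})$.

First consider the law of $y$ given $\theta$. Since $|P\tau|^2\leq\min(j,d)$, the logarithmic Sobolev inequality and Eq. \eqref{eq:small} bound its mean entropy relative to the Gaussian by $C\mu^2\sqrt k$. By Talagrand's inequality, the squared quadratic Wasserstein distance to a standard Gaussian is at most twice the relative entropy \cite{Talagrand}. We can thus couple $y$ with a standard Gaussian $y'\in\one^\perp$, independent of $\theta$, so that $\EE|y-y'|^2\leq C\mu^2\sqrt k$. In particular $\EE|y|=(1+o(1))\sqrt k$. Put $\omega=y/|y|$ and $\omega'=y'/|y'|$. By concentration, w.o.p. $|y|\geq\sqrt k/2$ and both directions have entries $O(\mu/\sqrt k)$. By Markov's inequality, $|\omega-\omega'|\leq N^{-c}$ with probability $1-N^{-c}$.

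Next consider the law of $(|y|,\tilde W)$ given $(\theta,\omega)$. Its reference law, the product of a $\chi_{k-1}$ law and a standard Gaussian, is regular. Use Eq. \eqref{eq:scores}, with $|\omega\cdot P\tau|\leq\min(j,d)\|\omega\|_\infty$ for the radial score. The logarithmic Sobolev inequality bounds the mean relative entropy by
\begin{equation}
\frac{C\mu^4}k\,\EE\big[s^{2p-4}\min(j,d)^2\big]+\frac1N\leq N^{-c}\,.
\end{equation}
By Pinsker's inequality, at a cost $N^{-c}$ in total variation we may give $(|y|,\tilde W)$ its reference law, independently of $(\theta,\omega,\omega')$. Condition on $(\theta,\omega,\omega',|y|)$ and apply Lemma 3(i). It replaces $\omega$ by $\omega'$, at a cost $N^{-c}$ for the law of the spectrum. After this step $(v,W)$ is exactly Gaussian and independent of $\theta$. By Lemma 2, $|\theta-\theta_*|\leq N^{-c}$ with probability $1-N^{-c}$, so Lemma 3(ii) replaces $\theta$ by $\theta_*$ at a similar cost. The resulting matrix is $M_*$. This proves part (b) and completes the proof of the theorem.

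These results give an exact range, at polynomially small density, for the one-matrix blindness found in Ref. \cite{PC}. Below $\gamma_2$ it extends from the bulk to every function of the eigenvalues, including spacings, edges, and the outlier. By Eq. \eqref{eq:blind}, even $o(N^c)$ one-matrix spectra from independent disorders cannot distinguish two given temperatures in the glass phase. By part (a), any diverging number of two-replica difference spectra from independent disorders estimates $x$ consistently. The advantage of the two-replica spectrum is therefore information theoretic in this range. Above $\gamma_2$ no such extension is possible, since Eq. \eqref{eq:outlier} recovers the limiting overlap law from one eigenvalue of one sample.

We have not treated the critical exponents $\gamma=\gamma_1,\gamma_2$ themselves, the matrix case $p=2$, or fixed density $m$. At fixed density $D$ is comparable to $k$, and the interactions neglected in Eq. \eqref{eq:swap} are no longer small. The overlap law can then have more than one free parameter, and it is natural to ask how many of them one spectrum can determine.

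\end{document}
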